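# Stable Maximum Coverage Without a Random Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Spaeh, Varma and Yoshida gave an algorithm for maximum $k$-coverage whose output moves little when one universe element is edited, provided both runs share a random seed. We ask how much of that seed is needed. Below the factor $1-1/e$, none of it is: a deterministic algorithm attains $1-1/e-\varepsilon$ and changes $O(\varepsilon^{-2}\log m)$ sets under every edit, where $m$ is the number of input sets. Above $1-1/e$, the seed is essential. An algorithm with $R$ equally likely seeds and sensitivity $s$ has factor at most $1-1/e+Rs/k$, regardless of its running time. For every fixed factor in $(1-1/e,1]$, we show that $\log_2(k/s)\pm O(1)$ random bits are necessary and sufficient. Our algorithms are information-theoretic, and their additive error is polynomial in $m$, $R$ and the number of distinct incidence patterns.

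## 1 Introduction

In maximum coverage, we choose $k$ of $m$ given sets so as to cover as many universe elements as possible. When the elements are user records, one wants the choice to survive an edit to a single record. Haris et al. [2026] formalized this by running the algorithm on both versions of the data with the same seed. For any target $s$, they keep the expected symmetric difference below $s$, with approximation factor $1-1/e$ and additive error $O(k^2\log k\log(m/k)/s)$.

That guarantee concerns edits chosen independently of the seed. A deployed system, however, keeps one seed, and its users edit their records after seeing its output. A deterministic stable algorithm would control every edit, however it was chosen.

There are two reasons to doubt that one exists. First, a record can belong to many sets, so a single edit can tip many nearly tied decisions at once. Second, if we insulate the decisions from each other, they may all cover the same elements. Randomness is the usual remedy for both problems. We therefore ask how many random bits stable maximum coverage requires.

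**Our Results** The answer changes at the factor $1-1/e$.

| Approximation factor | Random bits | Sensitivity |
|---|---|---|
| $1-1/e-\varepsilon$ | $0$ | $O(\varepsilon^{-2}\log m)$ |
| $1-1/e$ | $0$ | $O(k^{2/3}\log^{1/3}m)$ |
| any fixed $\rho\in(1-1/e,1]$ | $b$ | $\Theta(k/2^b)$ |

Thus a deterministic algorithm can approach $1-1/e$ with logarithmic sensitivity. To exceed it by a constant, it must sometimes replace a constant fraction of its output.

The algorithms have additive error $m^{O(1)}2^b\,p(I)$, where $p(I)<2^m$ counts the distinct incidence patterns of the instance $I$. This error stays bounded as the universe grows. For $b=0$ it is polynomial in $m$ when each element lies in boundedly many sets. It is also polynomial for planar facility location with disks, where $p(I)=O(m^2)$. For the first row, with $\varepsilon$ fixed and $m=O(k)$, it can be made polynomial on every instance. The lower bound allows any additive error sublinear in the size of the universe.

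**Our Techniques** The algorithm splits its output into blocks and gives each block its own *view* of the data. The views are dealt so that an edit reaches at most two of them. The main step is a coordination theorem: blocks that see slightly different views can, without communication or randomness, choose sets whose union is good. We prove it by building long lists of candidate blocks in which every combination is good. The lower bound uses Brouwer's theorem to find an instance on which the algorithm is caught mixing many incompatible optimal solutions.

### 1.1 Related work and positioning

**Sensitivity of maximum coverage.** We use the model of Haris et al. [2026]. McMeel and Yoshida [2020] study submodular maximization under a different perturbation, the deletion of a selectable item. Following Fleming and Yoshida [2024], Yoshida and Zhang [2026] prove an $\Omega(k)$ sensitivity bound for coverage at factors close to $1$. Their bound covers all randomized algorithms but allows no additive error. With the additive error allowed here, randomized algorithms reach factor $1$, so our barrier is specifically about the seed.

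**Deterministic stability.** Yoshida and Zhou [2021] study deterministic sensitivity for matching. Algorithms with bounded recourse are known for geometric coverage [de Berg and Sadhukhan, 2024] and for submodular maximization under item arrivals [Dütting et al., 2024]. Those algorithms may remember their previous output, whereas ours is a function of the current instance alone. We know of no earlier deterministic algorithm in our model with a constant factor and sensitivity $o(k)$.

**Randomness in replicability and privacy.** Seed length has been studied for replicable learning [Dixon et al., 2023, Hopkins and Moran, 2025] and differential privacy [Canonne et al., 2025]. Fixed-point lower bounds appear in Dixon et al. [2023] and Chase et al. [2023]. Replicability asks for identical outputs. Allowing outputs to differ in a few sets is what lets us dispense with the seed.

**Tools from other settings.** Solving disjoint parts of the data separately is the idea of sample-and-aggregate [Nissim et al., 2007], and our dealing rule is a rotor in the sense of Holroyd and Propp [2010]. The coordination theorem uses the random partitions of Calinescu et al. [2001] and dependent rounding [Gandhi et al., 2006]. It also uses seed sparsification in the style of Newman [1991] and the disjoint-family argument of Erdős and Tetali [1990]. The hard instances are built from independent partitions, as in Feige [1998].

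## 2 Problem Setup

Fix $m\ge2$ and $1\le k\le m$. An instance $I$ consists of subsets $F_1,\dots,F_m$ of a finite universe $U$. We write $f_I(S)=|\bigcup_{i\in S}F_i|$ and $\mathrm{OPT}_I=\max_{|S|=k}f_I(S)$. Logarithms are natural unless a base is shown.

The *pattern* of an element $u$ is $\{i:u\in F_i\}$. The *histogram* $h$ of $I$ records the number $h(P)$ of elements with each nonempty pattern $P$, and $p(I)$ is the size of its support. The histogram determines the objective, so we also write $f_h$ and $\mathrm{OPT}_h$.

For $h\neq0$, define the *normalized objective*

$$v_h(S):=f_h(S)/\mathrm{OPT}_h\in[0,1],\qquad |S|\le k.$$

Let $\mathcal V$ be the countable set of these functions, with distance $\|v-w\|=\max_{|S|\le k}|v(S)-w(S)|$. We denote its closed balls by $B(v,\gamma)$.

### 2.1 Stability with Few Seeds

Two instances on the same universe are *adjacent*, written $I\sim I'$, if at most one element has different patterns in them.

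**Definition 1** (Stability). *An $R$-seed algorithm assigns a size-$k$ set $\mathcal A(I;\omega)\subseteq[m]$ to each instance $I$ and seed $\omega\in[R]$. It is $s$-stable if, for uniform $\omega$ and all $I\sim I'$,*

$$\mathbb E_\omega\,|\mathcal A(I;\omega)\triangle\mathcal A(I';\omega)|\le s.$$

Using $b$ random bits means $R=2^b$. The deterministic case is $R=1$.

**Definition 2** (Factor). *An algorithm has factor $\rho$ if $\mathbb E_\omega f_I(\mathcal A(I;\omega))\ge\rho\,\mathrm{OPT}_I-o(|U|)$, uniformly over instances, as $|U|\to\infty$ with the other parameters fixed.*

## 3 End-to-End Algorithm and Main Results

Choose a number of blocks $d\in[k]$. Fix block sizes $t_1,\dots,t_d\in\{\lfloor k/d\rfloor,\lceil k/d\rceil\}$ that sum to $k$.

> **Algorithm $\mathcal A_{d,R}$**
>
> **Dealing stage.** Let $h$ be the histogram of $I$ and let $q=dR$. Form the views
> $$h^j(P):=\left\lfloor\frac{h(P)+j-1}{q}\right\rfloor,\qquad j\in[q].$$
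> On seed $\omega$, block $a\in[d]$ receives the view $g_a:=h^{(\omega-1)d+a}$.
>
> **Coordination stage.** Block $a$ selects $T_a:=\phi_a(v_{g_a})$, where $\phi_a$ is the fixed map from Theorem 4. If $g_a=0$, it selects $T_a:=\varnothing$. Output $T_1\cup\dots\cup T_d$, padded to size $k$ with the smallest unused indices.

**Theorem 1.** *The algorithm $\mathcal A_{d,R}$ is $(4\lceil k/d\rceil/R)$-stable. There is an absolute constant $C$ such that, for every instance and every seed,*

$$f_I(\mathcal A_{d,R}(I;\omega))\ge\left(1-\Big(1-\frac1d\Big)^d-C\sqrt{\frac{d\log m}{k}}\right)\mathrm{OPT}_I-m^CR\,p(I).$$

*For $d=1$, selecting an optimal solution of the view instead gives the same stability and coverage at least $\mathrm{OPT}_I-2R\,p(I)$.*

The next theorem limits every algorithm with few seeds.

**Theorem 2.** *Let $0<s\le k$, $r=\lceil 2k/s\rceil$ and $m\ge rk$. For every $s$-stable $R$-seed algorithm $\mathcal A$ and every positive multiple $n$ of $k^r$, there is an instance with $|U|=\mathrm{OPT}_I=n$ such that*

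$$\mathbb E_\omega f_I(\mathcal A(I;\omega))\le\left(1-\frac1e+\frac{Rs}{k}\right)\mathrm{OPT}_I.$$

*Each element of this instance lies in at most $r$ sets.*

Choosing $d$ gives the tradeoffs announced in the introduction.

**Corollary 1.** *The following hold, and each algorithm has additive error at most $m^CR\,p(I)$.*

1. *For every $\varepsilon\in(0,1)$, some deterministic $O(\varepsilon^{-2}\log m)$-stable algorithm has factor $1-1/e-\varepsilon$.*
2. *For an absolute constant $C'$, whenever $C'k^{2/3}\log^{1/3}m\le Rs\le k$, some $s$-stable $R$-seed algorithm has factor $1-1/e+Rs/(200k)$. In particular, factor $1-1/e$ is attainable deterministically with sensitivity $O(k^{2/3}\log^{1/3}m)$.*
3. *With $R$ seeds, factor $1$ is attainable with sensitivity $4k/R$. If $\varepsilon\in(0,1)$ and $m\ge k\lceil2R/\varepsilon\rceil$, no factor above $1-1/e+\varepsilon$ is attainable with sensitivity $\varepsilon k/R$.*

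In the range of part 2, and for $m$ as in Theorem 2, the best factor is therefore $1-1/e+\Theta(Rs/k)$. The dependence on $p(I)$ can be exchanged for a dependence on $m/k$.

**Corollary 2.** *Let $\varepsilon\in(0,1/2)$ and $\Delta=\lceil\frac{2m}{\varepsilon k}\log\frac1\varepsilon\rceil$. Some deterministic $O(\varepsilon^{-2}\log m)$-stable algorithm covers at least $(1-1/e-2\varepsilon)\mathrm{OPT}_I-m^{O(\Delta)}$ elements of every instance.*

**Analysis and Proof Strategy** Section 4 shows that the views are accurate and that an edit changes few of them. Section 5 constructs the maps $\phi_a$. Section 6 proves Theorem 1 and the corollaries, and Section 7 proves Theorem 2.

## 4 Stage 1: Dealing the Records into Views

We first record how additive error behaves under normalization.

**Lemma 1.** *Let $h\ne0$ and $g$ be histograms, and let $c>0$. If $|cf_g(S)-f_h(S)|\le\gamma<\mathrm{OPT}_h$ for all $|S|\le k$, then $g\neq0$ and $\|v_g-v_h\|\le2\gamma/\mathrm{OPT}_h$.*

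*Proof.* Taking maxima gives $|c\,\mathrm{OPT}_g-\mathrm{OPT}_h|\le\gamma$, so $g\ne0$. Since $v_g(S)\le1$,

$$\mathrm{OPT}_h\,|v_g(S)-v_h(S)|\le v_g(S)\,|\mathrm{OPT}_h-c\,\mathrm{OPT}_g|+|cf_g(S)-f_h(S)|\le2\gamma.\qquad\square$$

**Theorem 3.** *Adjacent instances differ in at most two of their $q$ views. Moreover, $|qf_{h^j}(S)-f_I(S)|\le q\,p(I)$ for every view $h^j$ and every $S$.*

*Proof.* Raising $h(P)$ from $n$ to $n+1$ changes $h^j(P)$ exactly when $q$ divides $n+j$. This happens for one $j\in[q]$. An edit lowers at most one count and raises at most one, which proves the first claim.

For the second, $|qh^j(P)-h(P)|<q$ for every $P$, and the difference is zero when $h(P)=0$. Sum over the patterns that meet $S$. $\square$

## 5 Stage 2: Coordination Without Randomness

Each block now knows the normalized objective approximately. The blocks cannot simply divide up one optimal solution, because arbitrarily close views may have unrelated optima. The following theorem shows that approximate knowledge is nevertheless enough.

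**Theorem 4** (Coordination). *There are $\eta=\Theta(m^{-34})$ and maps $\phi_1,\dots,\phi_d:\mathcal V\to2^{[m]}$, with $|\phi_a(\cdot)|\le t_a$, that have the following property. For every $v\in\mathcal V$ and all $v_1,\dots,v_d\in B(v,\eta)$,*

$$v\big(\phi_1(v_1)\cup\dots\cup\phi_d(v_d)\big)\ge1-\Big(1-\frac1d\Big)^d-O\left(\sqrt{\frac{d\log m}{k}}\right).$$

The maps depend only on $k,m,d$. Probability enters only in the proof that they exist.

### 5.1 Two Randomized Tools

The first tool rounds nearby objectives to a common reference point. Although there are exponentially many patterns, a reference point needs only polynomially many bits.

**Lemma 2** (Random reference point). *For every $\delta\in(0,1]$, there is a $\delta$-net $W_\delta\subseteq\mathcal V$ with $1+\log|W_\delta|\le5m^4/\delta^2$. There is also a random map $Z_\delta:\mathcal V\to W_\delta$ such that, for every $v$:*

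1. *$\|Z_\delta(v)-v\|\le2\delta$ always.*
2. *With probability at least $1/2$, the map $Z_\delta$ is constant on $B(v,\delta^3/(20m^4))$.*

*Proof.* See Appendix A. $\square$

The second tool solves the coordination problem with private randomness. Its failure probability is exponentially small in $k$, even when a few sets carry most of the optimum.

**Lemma 3** (Random blocks). *Let $\beta>0$. There are distributions $\nu_{a,w}$ on subsets of $[m]$ of size at most $t_a$, for $a\in[d]$ and $w\in\mathcal V$, with the following property. If $w_1,\dots,w_d\in B(z,\zeta)$ and $T_a\sim\nu_{a,w_a}$ independently, then*

$$\Pr\left[z(T_1\cup\dots\cup T_d)<1-(1-1/d)^d-2\beta-2d\zeta\right]\le e^{-\beta^2k}.$$

*Proof.* See Appendix B. $\square$

### 5.2 Lists in Which Every Combination Is Good

Set

$$\delta_1=\frac1{m^2},\qquad\delta_2=\frac{\delta_1^3}{60m^4},\qquad\eta=\frac{\delta_2^3}{20m^4},$$

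$$L=\left\lceil\frac{5m^4}{\delta_2^2}\right\rceil,\qquad J=8dL,\qquad\beta=\sqrt{\frac{d\log J+1}{k}}.$$

Write $W=W_{\delta_2}$ and $Z=Z_{\delta_2}$, so that $|W|\le e^{L-1}$. Put

$$\rho_0:=1-(1-1/d)^d-2\beta-4d\delta_1.$$

**Lemma 4** (Safe lists). *There are lists $\Lambda_a(z)$ of subsets of size at most $t_a$, for $a\in[d]$ and $z\in W$, such that:*

1. *If $T_a\in\Lambda_a(z)$ for every $a$, then $z(T_1\cup\dots\cup T_d)\ge\rho_0$.*
2. *For every $a$ and every $v\in\mathcal V$, some set $T$ satisfies $\Pr_Z[T\notin\Lambda_a(Z(v))]<1/(2d)$.*

*Proof.* A *rule* for block $a$ is a function from $\mathcal V$ to subsets of size at most $t_a$. Generate a random rule as follows. Draw a copy $Z'$ of $Z_{\delta_1}$, independently draw $T_w\sim\nu_{a,w}$ for each $w\in W_{\delta_1}$, and map $v$ to $T_{Z'(v)}$. Draw independent rules $o_{a,j}$ for all $a\in[d]$ and $j\in[J]$.

Fix $z\in W$. Call a rule *flat at $z$* if it is constant on $B(z,3\delta_2)$. By Lemma 2, each rule is flat with probability at least $1/2$. Call a tuple $(j_1,\dots,j_d)\in[J]^d$ *bad at $z$* if

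$$z\big(o_{1,j_1}(z)\cup\dots\cup o_{d,j_d}(z)\big)<\rho_0.$$

Conditioning on the maps $Z'$ and applying Lemma 3 with $\zeta=2\delta_1$ shows that each tuple is bad with probability at most $e^{-\beta^2k}$. Call two tuples *disjoint* if they differ in every coordinate.

We want two properties at every $z\in W$:

- (i) Every block has at least $J/4$ rules that are flat at $z$.
- (ii) There are no $L$ pairwise disjoint tuples that are all bad at $z$.

By Hoeffding's inequality, (i) fails at a given $z$ with probability at most $de^{-J/8}=de^{-dL}\le e^{-L}$. Pairwise disjoint tuples use different rules, so they are bad independently. Hence (ii) fails at $z$ with probability at most

$$\big(J^de^{-\beta^2k}\big)^L=e^{-L}.$$

Since $2|W|e^{-L}\le2/e<1$, some choice of rules satisfies both properties at every $z\in W$. Fix that choice.

For each $z$, take a maximal family of pairwise disjoint tuples that are bad at $z$. *Discard at $z$* every rule used by this family, and define

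$$\Lambda_a(z):=\{o_{a,j}(z):o_{a,j}\text{ is not discarded at }z\}.$$

By maximality, every bad tuple uses a discarded rule. This proves part 1.

For part 2, choose $z_0\in W$ within distance $\delta_2$ of $v$. The point $Z(v)$ always lies in $B(z_0,3\delta_2)$. By (ii), fewer than $L$ rules of block $a$ are discarded at $Z(v)$. By (i) and averaging, some rule $o_{a,j}$ that is flat at $z_0$ is discarded at $Z(v)$ with probability less than $4L/J=1/(2d)$.

Let $T=o_{a,j}(z_0)$. Flatness gives $T=o_{a,j}(Z(v))$ for every outcome of $Z$. Thus $T\in\Lambda_a(Z(v))$ whenever the rule is not discarded. $\square$

*Proof of Theorem 4.* Define $\phi_a(v)$ to be the lexicographically first set satisfying part 2 of Lemma 4.

Let $v_1,\dots,v_d\in B(v,\eta)$. The map $Z$ fails to be constant on this ball with probability at most $1/2$. Each event $\phi_a(v_a)\notin\Lambda_a(Z(v_a))$ has probability less than $1/(2d)$. Some outcome of $Z$ therefore avoids all these events.

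For that outcome, $z=Z(v)$ satisfies $\phi_a(v_a)\in\Lambda_a(z)$ for every $a$. Part 1 of Lemma 4 and $\|z-v\|\le2\delta_2$ give

$$v\Big(\bigcup_a\phi_a(v_a)\Big)\ge\rho_0-2\delta_2\ge1-(1-1/d)^d-7\beta,$$

where we used $4d\delta_1+2\delta_2\le5/m\le5\beta$. Finally, $J=m^{O(1)}$, so $\beta=O(\sqrt{d\log m/k})$. $\square$

## 6 Putting It All Together: The Seed–Stability Tradeoff

*Proof of Theorem 1.* Let $I\sim I'$, and let $n_\omega$ be the number of views used by seed $\omega$ that differ between them. Different seeds use different views, so $\sum_\omega n_\omega\le2$ by Theorem 3.

Fix $\omega$, and let $X,X'$ be the two unions before padding. Both $|X\setminus X'|$ and $|X'\setminus X|$ are at most $n_\omega\lceil k/d\rceil$. The outputs have the form $X\cup[\ell]$ and $X'\cup[\ell']$, and by symmetry we may assume $\ell\le\ell'$. The first output minus the second is then contained in $X\setminus X'$. Both outputs have size $k$, so their symmetric difference has size at most $2n_\omega\lceil k/d\rceil$. Averaging over $\omega$ proves stability.

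For utility, note that $2q\,p(I)/\eta\le m^CR\,p(I)$ when $C$ is large enough. If $\mathrm{OPT}_I\le2q\,p(I)/\eta$, the claimed bound is nonpositive. Otherwise, Theorem 3 and Lemma 1 show that all views are nonzero and that their normalized objectives lie in $B(v_h,\eta)$. Theorem 4 gives the bound, and padding cannot reduce coverage.

For the variant with $d=1$, let $S$ be optimal for the view $g$, and let $S^\star$ be optimal for $I$. Theorem 3 gives

$$f_I(S)\ge Rf_g(S)-R\,p(I)\ge Rf_g(S^\star)-R\,p(I)\ge\mathrm{OPT}_I-2R\,p(I).\qquad\square$$

*Proof of Corollary 1.* An exact algorithm is $2k$-stable. This settles the deterministic claims whenever the desired sensitivity is $\Omega(k)$.

For part 1, let $t=\lceil C^2\varepsilon^{-2}\log m\rceil$, and assume $t\le k$. Take $d=\lfloor k/t\rfloor$. Then $\lceil k/d\rceil\le2t$, and the square-root term in Theorem 1 is at most $\varepsilon$.

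For part 2, take $d=\lceil8k/(Rs)\rceil\le9k/(Rs)$. For large $C'$, we have $d\le k$ and $C\sqrt{d\log m/k}\le1/(22d)$. The sensitivity is at most $8k/(dR)\le s$. Also,

$$(1-1/d)^d\le e^{-1-1/(2d)}\le\frac1e-\frac1{11d}.$$

The factor is therefore at least $1-1/e+1/(22d)\ge1-1/e+Rs/(200k)$.

Part 3 follows from the variant with $d=1$ and from Theorem 2 with $s=\varepsilon k/R$. $\square$

*Proof of Corollary 2.* We use the degree truncation of Bateni et al. [2017]. We may assume $\varepsilon k\ge1$, since otherwise an exact algorithm suffices. Let each element keep only the $\Delta$ smallest indices in its pattern. Truncation preserves adjacency, cannot increase coverage, and leaves at most $(m+1)^\Delta$ patterns.

Let $\ell=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$. Choose $k-\ell$ random members of an original optimal solution, and add $\ell$ independent uniform indices. Consider an element covered by that optimum. If its pattern was not shortened, it remains covered with probability at least $1-\varepsilon$. If it was shortened, it is covered with probability at least $1-e^{-\Delta\ell/m}\ge1-\varepsilon$.

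The truncated optimum is thus at least $(1-\varepsilon)\mathrm{OPT}_I$. Apply Corollary 1(1) to the truncated instance. $\square$

## 7 Why Few Seeds Cannot Beat $1-1/e$

*Proof of Theorem 2.* Let $U=[n]$, and fix a map $\chi:U\to[k]^r$ that takes every value equally often. For $\theta\in\{0,\dots,n\}^r$, the instance $I_\theta$ has the sets

$$F_{j,i}:=\{u\le\theta_j:\chi_j(u)=i\},\qquad j\in[r],\ i\in[k],$$

together with $m-rk$ empty sets. We call $F_{j,1},\dots,F_{j,k}$ *family $j$*. Changing one coordinate of $\theta$ by one gives an adjacent instance. If $\theta_j=n$, then family $j$ partitions $U$, and the optimum is $n$.

Let $\alpha_j(\theta,\omega)$ be the fraction of the $k$ output sets that belong to family $j$. Then $\sum_j\alpha_j\le1$.

**Finding a point where no family dominates.** For $x\in[0,n]^r$, obtain $\Theta$ by rounding each coordinate independently to its floor or ceiling, preserving its mean. The functions $G_j(x):=\mathbb E_{\Theta,\omega}\,\alpha_j(\Theta,\omega)$ are continuous. By Brouwer's theorem, the map

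$$x\longmapsto\Big(\min\big\{n,\max\{0,\;x_j+2/r-G_j(x)\}\big\}\Big)_{j\in[r]}$$

has a fixed point, which we denote by $x$.

Some $j$ has $G_j(x)\le1/r$, and this forces $x_j=n$. Hence every possible instance $I_\Theta$ has optimum $n$. Let $A=\{j:x_j>0\}$. The fixed-point condition gives $G_j(x)\le2/r$ for $j\in A$. The families outside $A$ are always empty.

**Bounding the second moments.** Put $\mu_{j,\omega}=\mathbb E_\Theta\,\alpha_j(\Theta,\omega)$. There are only $R$ seeds, so $\mu_{j,\omega}\le RG_j(x)\le2R/r$ for $j\in A$. Since $\sum_j\mu_{j,\omega}\le1$,

$$\sum_{j\in A}\mu_{j,\omega}^2\le\frac{2R}r\qquad\text{for every }\omega.\tag{1}$$

Let $\Theta^{l,+}$ and $\Theta^{l,-}$ be $\Theta$ with coordinate $l$ set to $\lceil x_l\rceil$ and $\lfloor x_l\rfloor$, respectively. Let $D_l$ be the size of the symmetric difference between the corresponding outputs on seed $\omega$. For fixed $\Theta$, stability gives $\mathbb E_\omega D_l\le s$. Thus $D_l\le Rs$ for every seed, and $\mathbb E_\omega D_l^2\le Rs^2$. Moreover,

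$$\sum_j\big|\alpha_j(\Theta^{l,+},\omega)-\alpha_j(\Theta^{l,-},\omega)\big|\le D_l/k.$$

The Efron–Stein inequality bounds a variance by the sum of the expected one-coordinate conditional variances. A two-valued variable has variance at most a quarter of its squared gap. Therefore

$$\mathbb E_\omega\sum_j\operatorname{Var}_\Theta(\alpha_j)\le\sum_{l=1}^r\frac{\mathbb E D_l^2}{4k^2}\le\frac{rRs^2}{4k^2}.\tag{2}$$

Combining (1) and (2) with $2k/s\le r\le3k/s$ yields

$$\mathbb E_{\Theta,\omega}\sum_{j\in A}\alpha_j^2\le\frac{2Rs}k.\tag{3}$$

**Bounding the coverage.** The coordinates of $\chi(u)$ are independent for uniform $u$. The uncovered fraction of $U$ is therefore at least

$$\prod_{j\in A}(1-\alpha_j)\ge\prod_{j\in A}e^{-\alpha_j}-\sum_{j\in A}\big(e^{-\alpha_j}-1+\alpha_j\big)\ge\frac1e-\frac12\sum_{j\in A}\alpha_j^2.$$

The first inequality uses $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers in $[0,1]$. By (3), the expected uncovered fraction is at least $1/e-Rs/k$. Some outcome of $\Theta$ gives the required instance. $\square$

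## 8 Limitations

We prove the existence of the coordination maps but give no efficient construction. Rounding each normalized view to the net $W_{\eta/2}$ turns them into finite lookup tables and doubles the additive error. These tables are exponentially large.

The additive error is also large. Our unoptimized proof gives $O(m^{35}R\,p(I))$, and $p(I)$ can be exponential in $m$. The randomized algorithm of Haris et al. [2026] remains far better in both running time and additive error.

We do not know whether a deterministic algorithm with sensitivity $o(k)$ can approach $1-1/e$ with polynomial additive error on all instances. Nor do we know whether the first two sensitivity bounds in our table are optimal.

## 9 Conclusion

Stable maximum coverage needs no randomness to approach the factor $1-1/e$. Any constant improvement at sensitivity $s$ needs $\log_2(k/s)-O(1)$ shared bits, and a constant number of further bits suffices for factor $1$. The familiar computational threshold is therefore also an unconditional threshold for seed length. The main open problem is to make the deterministic algorithm efficient.

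## A Proof of Lemma 2

**The net.** Let $N=\lceil4m^3/\delta^2\rceil$. Let $W_\delta$ consist of the functions $v_g$ for histograms $g$ of total count $N$. Then $|W_\delta|\le2^{mN}$, so $1+\log|W_\delta|\le5m^4/\delta^2$.

Consider a histogram $h$ of total count $H>0$. Every pattern is nonempty, so $\mathrm{OPT}_h\ge H/m$. Form $g$ from $N$ independent patterns drawn in proportion to $h$. By Hoeffding's inequality, each $S$ satisfies

$$\Pr\left[\left|\frac{f_g(S)}N-\frac{f_h(S)}H\right|>\frac\delta{2m}\right]\le2e^{-2m}.$$

Since $2^{m+1}e^{-2m}<1$, some $g$ avoids all these events. Lemma 1, with $c=H/N$ and $\gamma=\delta H/(2m)$, gives $\|v_g-v_h\|\le\delta$.

**The random map.** We use the construction of Calinescu et al. [2001]. Draw $\tau$ uniformly from $[\delta,2\delta]$, and independently order $W_\delta$ uniformly at random. Let $Z_\delta(v)$ be the first net point within distance $\tau$ of $v$. Part 1 is immediate.

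For part 2, fix $v$ and put $\gamma=\delta^3/(20m^4)$. Label the net points $w_1,w_2,\dots$ by nondecreasing distance from $v$. Let $w_l$ be the first point in the random order that is within distance $\tau+\gamma$ of $v$. If $\|w_l-v\|\le\tau-\gamma$, then $Z_\delta$ maps all of $B(v,\gamma)$ to $w_l$.

Otherwise, $\tau$ is within $\gamma$ of $\|w_l-v\|$, and $w_l$ precedes $w_1,\dots,w_{l-1}$. For fixed $l$, these two events are independent and have probabilities at most $2\gamma/\delta$ and $1/l$. The failure probability is thus at most

$$\frac{2\gamma}\delta\big(1+\log|W_\delta|\big)\le\frac12.\qquad\square$$

## B Proof of Lemma 3

**The distributions.** For each $w$, fix an instance with normalized objective $w$ and an optimal solution $O$ of size $k$. Assign each element covered by $O$ to one member of $O$ that contains it. Let $\sigma_i$ be the fraction of these elements assigned to $i$, so that $\sum_{i\in O}\sigma_i=1$. We oversample the sets with large shares by setting

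$$c_a:=\frac{t_a}{(1+\beta)k},\qquad x_i:=\min\{1,\;c_a(1+\beta k\sigma_i)\}\quad(i\in O).$$

Then $\sum_ix_i\le t_a$.

For any $x\in[0,1]^O$, dependent rounding on a star [Gandhi et al., 2006] gives a random $T\subseteq O$ with $|T|\le\lceil\sum_ix_i\rceil$ and

$$\Pr[T\cap Q=\varnothing]\le\prod_{i\in Q}(1-x_i)\qquad\text{for all }Q\subseteq O.\tag{4}$$

Let $\nu_{a,w}$ be its distribution.

**One block.** Fix $S$ with $|S|\le k-t_a$. Let $\sigma_i'\le\sigma_i$ be the part of share $i$ that $S$ leaves uncovered. The shares are disjoint, so

$$w(S\cup T)-w(S)\ge\sum_{i\in T}\sigma'_i,\qquad\sum_{i\in O}\sigma'_i\ge1-w(S).$$

Put $y_i=\beta k\sigma_i'$. Expanding the product below and applying (4) to each term gives

$$\mathbb E\,e^{-\sum_{i\in T}y_i}=\mathbb E\prod_{i\in O}\Big(e^{-y_i}+(1-e^{-y_i})\mathbb 1[i\notin T]\Big)\le\prod_{i\in O}\big(1-x_i(1-e^{-y_i})\big).$$

Each factor on the right is at most $e^{-c_ay_i}$. If $x_i=1$, this follows from $c_a\le1$. Otherwise it follows from $x_i\ge c_a(1+y_i)$ and $1-e^{-y_i}\ge y_i/(1+y_i)$. Hence

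$$\mathbb E\exp\Big(\beta k\big[1-w(S\cup T)-(1-c_a)(1-w(S))\big]\Big)\le1.\tag{5}$$

**All blocks.** Let $Y_a=1-z(T_1\cup\dots\cup T_a)$, with $Y_0=1$, and define

$$X_a:=Y_a-(1-c_a)Y_{a-1}-2\zeta,\qquad\kappa_a:=\prod_{b>a}(1-c_b)\in[0,1].$$

Since $\|w_a-z\|\le\zeta$, inequality (5) gives $\mathbb E[e^{\beta kX_a}\mid T_1,\dots,T_{a-1}]\le1$. By Jensen's inequality, the same holds with $\kappa_aX_a$ in place of $X_a$. Iterating these conditional bounds and applying Markov's inequality yields

$$\Pr\Big[\sum_a\kappa_aX_a>\beta\Big]\le e^{-\beta^2k}.$$

The sum telescopes, so that

$$\sum_a\kappa_aX_a\ge Y_d-\prod_a(1-c_a)-2d\zeta.$$

Finally, by the inequality of arithmetic and geometric means,

$$\prod_a(1-c_a)\le\prod_a\Big(1-\frac{t_a}k\Big)+\sum_a\Big(\frac{t_a}k-c_a\Big)\le\Big(1-\frac1d\Big)^d+\beta.$$

Thus $Y_d\le(1-1/d)^d+2\beta+2d\zeta$, except with probability at most $e^{-\beta^2k}$. $\square$
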